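\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{observ}{Observation}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\re}{\rightsquigarrow}

\title{From Marriage Problems to Mimicking Networks:\\ Two Superquadratic Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
A piece of a marriage problem that meets the rest of the problem in $k$ terminals may be replaced by any piece that can be matched for the same sets of terminals. We ask how small a replacement can always be found. The behavior of a piece is governed by a $k\times k$ matrix, and the known lower bounds have order $k^2$. We show that quadratic size does not suffice.

First, for every $\varepsilon>0$ there are marriage problems with $k$ terminals all of whose replacements have $\Omega(k^{2+1/14-\varepsilon})$ list entries. The same bound holds for the edges of matching-mimicking networks. It also holds for the arcs of exact vertex cut sparsifiers of acyclic digraphs, where $O(k^2)$ vertices are known to suffice. Second, there are non-bipartite graphs all of whose matching-mimicking networks have $\Omega(k^2\log k/\log\log k)$ \emph{vertices}. The replacement need not be a subgraph or minor of the original, and it only has to be correct on sets of at most four terminals. We do not know whether either bound is tight.

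\section{Introduction}

In the Classical Marriage Problem (CMP) each girl writes down a list of boys, and the girls must be given distinct husbands from their lists. Lenchner \cite{Len} treats the CMP as a tractable class of Boolean formulas, CMP-SAT, with one variable for each list entry, or \textbf{fragment}. He gives rewriting rules, called Fragment Logic, that simplify an instance with the aim of exposing a CMP. He also asks what class of formulas arises in the same way from matching in general graphs. Both topics raise a question about size. If part of an instance touches the rest at only $k$ places, how far can that part be simplified?

We consider three forms of the question.
\begin{itemize}
\item A \textbf{marriage gadget} is a CMP instance in which some boys and girls are \textbf{terminals}. A set $F$ of terminals is \textbf{feasible} if the CMP is solvable once the terminals outside $F$ are removed.
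\item A \textbf{matching gadget} is an undirected graph in which some vertices are terminals. A set $F$ of terminals is \textbf{feasible} if there is a perfect matching once the terminals outside $F$ are removed.
\item A \textbf{network} is an acyclic digraph whose terminals form two disjoint sets: \textbf{sources} $S$, of in-degree zero, and \textbf{sinks} $T$, of out-degree zero. In any digraph, a set $A$ is \textbf{linked} to a set $B$ of the same size if there are $|A|$ vertex-disjoint paths from $A$ to $B$.
\end{itemize}

A matching gadget with the same feasible sets as a given one is a \emph{matching-mimicking network} for it. Eppstein and Vazirani \cite{EV} introduced these and asked how large they must be. The possible families of feasible sets are the matching-realizable relations of \cite{KKR}. Wahlstr\"om \cite{Wah} asked for a polynomial bound, and an explicit upper bound appears in \cite{PM}.

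The bipartite case is a question about networks, where a replacement is called a \emph{vertex cut sparsifier}. Kratsch and Wahlstr\"om \cite{KW} showed that $O(k^3)$ vertices suffice for any digraph and that $\Omega(k^2)$ may be needed. He, Li and Wahlstr\"om \cite{HLW} proved that $\Theta(k^2)$ vertices is the right answer for acyclic digraphs. The size of a CMP-SAT formula, however, depends on the number of arcs. Albrecht \cite{Alb} studied that measure for gammoids. To our knowledge no lower bound above $k^2$ was known in any of the three settings, for vertices or for edges. (The exponential bounds of \cite{KR} concern terminals of unbounded capacity.)

Our bounds hold under a much weaker requirement than full equivalence.

\begin{definition}
A gadget \textbf{weakly mimics} another of the same kind if they have the same terminals and the same feasible sets of size at most four. A digraph $H$ \textbf{weakly mimics} a network $N$ if it contains $S\cup T$ and, for all $A\subseteq S$ and $B\subseteq T$ with $|A|=|B|\le2$, the set $A$ is linked to $B$ in $H$ iff it is linked to $B$ in $N$. We allow $H$ to have cycles.
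\end{definition}

\begin{theorem}\label{thm:edges} \textbf{Fragment Lower Bound}
For every $\varepsilon>0$ and all sufficiently large $k$ there are, each with $k$ terminals,
\begin{enumerate}[(a)]
\item a marriage gadget such that every marriage gadget weakly mimicking it has $\Omega(k^{2+1/14-\varepsilon})$ fragments;
\item a bipartite matching gadget such that every matching gadget weakly mimicking it, bipartite or not, has $\Omega(k^{2+1/14-\varepsilon})$ edges;
\item a network such that every digraph weakly mimicking it has $\Omega(k^{2+1/14-\varepsilon})$ arcs.
\end{enumerate}
\end{theorem}

So no extension of Fragment Logic that outputs an equivalent marriage gadget can guarantee $O(k^2)$ fragments, whatever its rules or running time. For general graphs the quadratic bound fails even for vertices.

\begin{theorem}\label{thm:vertices} \textbf{Vertex Lower Bound}
For all sufficiently large $k$ there is a matching gadget with $k$ terminals such that every matching gadget weakly mimicking it has $\Omega(k^2\log k/\log\log k)$ vertices.
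\end{theorem}

Neither theorem can be obtained by counting behaviors. When $\varnothing$ is feasible, the feasible sets of a matching gadget index the nonzero principal Pfaffians of a skew-symmetric $k\times k$ matrix, a Schur complement of its Tutte matrix. The zero-pattern bound of \cite{RBG} therefore leaves only $2^{O(k^2\log k)}$ behaviors on sets of size at most four. Our proofs instead use about $k^2$ conditions to force paths, and about $k^2$ more to force bottlenecks. Each bottleneck then captures many of the paths.

Several ingredients come from earlier work. Forcing a vertex by a cut of size one is the idea behind the quadratic bound of \cite{KW}. We share terminals using the dense Ruzsa--Szemer\'edi graphs of Alon, Moitra and Sudakov \cite{AMS}. Making paths unique by convexity is familiar from lower bounds for shortcuts and distance preservers \cite{Hes,CE}. The final count of arcs follows Nechiporuk \cite{Nec}.

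\medskip

Section \ref{sec:gates} passes from gadgets to networks and back. Section \ref{sec:forcing} gives the main construction and a Forcing Theorem, which says what any replacement must contain. Sections \ref{sec:edges} and \ref{sec:vertices} deduce the two lower bounds. We close with some open problems. Two known constructions are proved in the Appendix in the form that we need.

\section{From Gadgets to Networks and Back}\label{sec:gates}

We write $u\re v$, and say that $u$ \textbf{reaches} $v$, if there is a directed path from $u$ to $v$, possibly of length zero.

Given a network $N$, split each non-terminal $v$ into a girl $v^{\rm in}$ and a boy $v^{\rm out}$ joined by an edge. Regard each source as a boy and each sink as a girl. For each arc $uv$, join the boy of $u$ to the girl of $v$. The result $G(N)$ is both a marriage gadget and a bipartite matching gadget.

A \textbf{reflector} is a pair $\{u,v\}$ of non-terminals of $N$. For a set $\mathcal R$ of reflectors, the matching gadget $G(N,\mathcal R)$ is $G(N)$ together with the edges $u^{\rm out}v^{\rm out}$ for $\{u,v\}\in\mathcal R$.

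\begin{observ}\label{obs:split}
Let $A\subseteq S$ and $B\subseteq T$, and consider $A\cup B$ in $G(N,\mathcal R)$. If $|A|<|B|$ it is infeasible. If $|A|=|B|$ it is feasible iff $A$ is linked to $B$ in $N$. If $|A|=|B|+2$ it is feasible iff $A$ is linked to $B\cup e$ for some $e\in\mathcal R$. The first two statements also hold for the marriage gadget $G(N)$.
\end{observ}
\noindent\textbf{Reason:} The boys present outnumber the girls by $|A|-|B|$, and no two girls are adjacent. So a perfect matching uses exactly $(|A|-|B|)/2$ reflectors. The arcs that it uses form disjoint paths from $A$ to $B$ and to the ends of those reflectors. Conversely, such paths extend to a perfect matching by edges $v^{\rm in}v^{\rm out}$. When $|A|=|B|$, a solution of the CMP is the same thing as a perfect matching.

\medskip

Now suppose that a matching gadget $G'$ weakly mimics $G(N,\mathcal R)$, and let $I$ be its set of non-terminals. Since $\varnothing$ is feasible, $G'[I]$ has a perfect matching $M$. No pair of sinks is feasible, so $M$ has no augmenting path in $G'[I\cup T]$ and is a maximum matching there.

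The Gallai--Edmonds theorem \cite[Theorem 3.2.1]{LP} now partitions $I\cup T$ into sets $X$ and $Y$ and a family of \textbf{components}, with the following properties.
\begin{itemize}
\item Deleting any one vertex of a component leaves a perfectly matchable graph. Within $I\cup T$, all outside neighbors of a component lie in $X$.
\item The matching $M$ pairs up $Y$. It also pairs up all vertices of each component except one, the \textbf{base}.
\item Each base is either a sink or is matched into $X$, and each vertex of $X$ is matched to a base.
\end{itemize}
For a component $C$ without a sink, let $\hat C\in X$ be the mate of its base. For a source $s$, let $\hat s=s$. Define a digraph $H(G')$ whose vertices are the sources and the components, with an arc from $u$ to a component $C\neq u$ whenever $\hat u$ is defined and has a neighbor in $C$. We identify each sink with its component.

\begin{lemma}\label{lem:convert}
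\begin{enumerate}[(a)]
\item $H(G')$ weakly mimics $N$. It has at most as many vertices as $G'$, and at most as many arcs as $G'$ has edges.
\item If a marriage gadget with $f$ fragments weakly mimics $G(N)$, then a digraph with at most $f$ arcs weakly mimics $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The size bounds are clear. Let $|A|=|B|$. We show that $A\cup B$ is feasible in $G'$ iff $A$ is linked to $B$ in $H(G')$.

Given a linkage, for each of its arcs $uC$ match $\hat u$ to a neighbor $w\in C$, and match $C-w$ perfectly. The remaining non-terminals are paired by $M$.

Conversely, take a perfect matching of $G'[I\cup A\cup B]$. The components without sinks, together with those of $B$, are $|X|+|B|$ odd sets whose outside neighbors lie in $X\cup A$. So the matching pairs $X\cup A$ bijectively with these components. Following this bijection from $A$ gives disjoint paths to $B$.

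(b) Fix a solution $M$ of the CMP with no terminals present. Take as vertices the terminals and the couples of $M$. Draw an arc from $u$ to $v\ne u$ when the boy of $u$ is on the list of the girl of $v$. A linkage from $A$ to $B$ gives a solution for $A\cup B$ by remarrying along its paths.

Conversely, take a solution for $A\cup B$ with $|A|=|B|$. From each $t\in B$ go to her husband, then to his wife in $M$, then to her husband, and so on. These disjoint chains end at boys unmarried in $M$. If one ended at a non-terminal then $\{t\}$ would be feasible, which it is not. So they all end in $A$.
\end{proof}

\subsection{Gates}

Consider two sources and two sinks joined through a single vertex. In a replacement each source still reaches each sink, but there are no two disjoint paths. So the replacement has a bottleneck too. This is our basic device.

\begin{definition}
A \textbf{gate} of $N$ is a pair $(A,B)$ of nonempty sets $A\subseteq S$ and $B\subseteq T$ such that every member of $A$ reaches every member of $B$, and some vertex lies on all paths from $A$ to $B$.
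\end{definition}

If $H$ weakly mimics $N$, then $H$ has no two disjoint paths from $A$ to $B$. By Menger's theorem some vertex of $H$ lies on all of its paths from $A$ to $B$. Call such a vertex a \textbf{post} of the gate. It is reached by all of $A$ and it reaches all of $B$.

\begin{observ}\label{obs:order}
Let $(A,B)$ and $(A',B')$ be gates with posts $h$ and $h'$ in $H$. Suppose they share a source and a sink, and some member of $A'$ fails to reach some member of $B$. Then $h\re h'$.
\end{observ}
\noindent\textbf{Reason:} A path in $H$ from the shared source to the shared sink contains both posts. If $h'\re h$ then all of $A'$ would reach all of $B$.

\section{The Forcing Theorem}\label{sec:forcing}

We begin with a small digraph in which $\ell$ paths cross at each bottleneck and each path meets $\ell$ bottlenecks. Here $\ell\ge2$.

\begin{definition}
An \textbf{$\ell$-blueprint} is an acyclic digraph $D$ with a set $O$ of $n$ \textbf{objects}, each either a \textbf{hub} or a \textbf{line}. Every object $o$ has two vertices $o^-$ and $o^+$ of its own, and the following hold.
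\begin{enumerate}[(B1)]
\item For a hub $v$ there is an arc $v^-v^+$. It is the only arc leaving $v^-$ and the only arc entering $v^+$. Each hub has a level in $\{1,\dots,\ell\}$. If $u^-\re v^+$ for distinct hubs $u,v$, then $u$ has the lower level.
\item A line $\pi$ passes through hubs $\pi_1,\dots,\pi_\ell$ of levels $1,\dots,\ell$, with $\pi^-\re\pi_1^-\re\cdots\re\pi_\ell^-\re\pi^+$. No arc enters $\pi^-$ or leaves $\pi^+$. Each hub is on exactly $\ell$ lines.
\item Put $\pi_0=\pi$, and call $\pi_{\tau-1}$ a \textbf{predecessor} of the hub $\pi_\tau$. If $u$ is any predecessor of a hub $v$ and $\pi$ is any line through $v$, then every path from $u^-$ to $\pi^+$ contains $v^-$.
\end{enumerate}
\end{definition}

Note that in (B3) the predecessor $u$ need not belong to the line $\pi$. By (B2) there are $n/2$ hubs and $n/2$ lines.

We shall attach about $k^2/n$ copies of $D$ to $k$ terminals. The next lemma keeps the copies from interfering with one another. It is a form of the first construction of \cite{AMS}, and is proved in Appendix \ref{app:ams}. We write $[K]=\{1,\dots,K\}$.

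\begin{lemma}\label{lem:ams}
For each $\varepsilon>0$ there is $\gamma>0$ such that the following holds for all large $n=|O|$ and all $K\ge n^{1+\varepsilon}$. There are an integer $\mu\ge\gamma K^2/n$ and maps $\alpha,\beta:[\mu]\times O\to[K]$ with
\begin{equation}\label{eq:induced}
\alpha(\sigma',o')=\alpha(\sigma,o)\ \text{ and }\ \beta(\sigma',o'')=\beta(\sigma,o)
\quad\Longrightarrow\quad \sigma'=\sigma\ \text{ and }\ o'=o''=o .
\end{equation}
\end{lemma}

In particular the pair $(\alpha,\beta)$ is injective. Hence $\mu n\le K^2$, and each of $\alpha$ and $\beta$ takes any one value at most $K$ times.

\subsection{The Network}

Let $q\ge\ell^2$ be odd, and let $r$ be an integer with $q^{r-2}\ge K^2$. Take a copy $D_\kappa$ of $D$ for each
\[
\kappa=(\sigma,i,j)\in[\mu]\times\Z_q\times\Z_q .
\]
Define $\theta_1(\kappa),\dots,\theta_r(\kappa)\in\Z_q$ by
\[
\theta_1=i+j,\qquad \theta_2=i-j,\qquad \theta_{m+2}=i+j+(\text{the $m$th base-$q$ digit of }\sigma-1).
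\]
Together these values determine $\kappa$. For fixed $\sigma$, any one $\theta_m$ and either of $i,j$ determine the other.

For each $\sigma,o,i$ add a \textbf{left cell} $L(\sigma,o,i)$. It consists of an arc $L^-L^+$, and we add an arc from $L^+$ to $o^-$ in $D_{(\sigma,i,j)}$ for every $j$. Symmetrically, for each $\sigma,o,j$ add a \textbf{right cell} $R(\sigma,o,j)$. It consists of an arc $R^-R^+$, and we add an arc to $R^-$ from $o^+$ in $D_{(\sigma,i,j)}$ for every $i$. Each cell thus serves $q$ copies. Cells will be given colors $\omega(\cdot)$ in a moment.

Now for each object $o$ and each $\kappa=(\sigma,i,j)$ add the terminals and arcs of Table \ref{tab:terminals}. There $\alpha=\alpha(\sigma,o)$, $\beta=\beta(\sigma,o)$, $L=L(\sigma,o,i)$ and $R=R(\sigma,o,j)$, and $o^\pm$ lie in $D_\kappa$. \textbf{Terminals with the same name are the same vertex.} In rows 1--5 the name also records whether $o$ is a hub or a line. We call these the terminals \emph{of} $(o,\kappa)$, and drop the brackets when $(o,\kappa)$ is understood.

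\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|l|l|l|l|}
\hline
 & \textbf{Source} & \textbf{has an arc to} & \textbf{Sink} & \textbf{has an arc from}\\
\hline
1 & $s[\alpha,i]$ & $L^-$ & $\bar s[\beta,j]$ & $R^+$\\
2 & $t[\alpha,i]$ & $L^+$ & $\bar t[\beta,j]$ & $R^-$\\
3 & $c[\alpha,i]$ & $o^+$ & $\bar c[\beta,j]$ & $o^-$\\
4 & $d_m[\alpha,\theta_m(\kappa)]$ & $o^-$ & $\bar d_m[\beta,\theta_m(\kappa)]$ & $o^+$\\
5 & $a[\alpha,i]$ & each $L^-(\sigma,u,i)$ & $\bar a[\beta,j]$ & each $R^+(\sigma,\pi,j)$\\
\hline
6 & $p[o,i,\lceil\sigma/K\rceil]$ & $L^-$ & $\bar p[o,j,\lceil\sigma/K\rceil]$ & $R^+$\\
7 & $y[\omega(R)]$ & $R^+$ & $\bar y[\omega(L)]$ & $L^-$\\
8 & $z[\omega(R)]$ & $R^-$ & $\bar z[\omega(L)]$ & $L^+$\\
\hline
\end{tabular}
\caption{The terminals of $(o,\kappa)$. Row 4 is present for each $m\in[r]$. Row 5 is present only when $o$ is a hub, with $u$ ranging over its predecessors and $\pi$ over the lines through it.}\label{tab:terminals}
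\end{table}

Call the coloring \textbf{proper} if distinct left cells entered by a common source have different colors, and likewise for distinct right cells feeding a common sink. This condition involves only rows 1, 2, 5 and 6.

A cell is adjacent to one terminal from each of rows 1, 2 and 6, and each of these is adjacent to at most $K$ cells. It is adjacent to at most $\ell$ terminals from row 5, each adjacent to at most $K\ell$ cells. So greedy coloring gives a proper coloring with $O(K\ell^2)=O(Kq)$ colors.

Fix any proper coloring with $O(Kq)$ colors, and call the resulting network $N$. Row 6 has at most $nq\lceil\mu/K\rceil\le2Kq$ sources, and as many sinks. Hence, for an absolute constant $C_0$,
\begin{equation}\label{eq:count}
N\text{ has at most }C_0rKq\text{ terminals and at least }\gamma(Kq)^2/n\text{ copies of }D .
\end{equation}
A path in $N$ meets at most one left cell, then at most one copy, then at most one right cell.

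\begin{lemma}\label{lem:local}
\begin{enumerate}[(a)]
\item Take a source and a sink of $(o,\kappa)$ from rows 1--5, not both from row 4. Every path between them passes through $D_\kappa$, and its first and last arcs are among those added for $(o,\kappa)$.
\item If a source has an arc into a left cell $L$, then every path from it to $\bar y[\omega(L)]$ or $\bar z[\omega(L)]$ has its interior in $L$. If a sink has an arc from a right cell $R$, then every path to it from $y[\omega(R)]$ or $z[\omega(R)]$ has its interior in $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The path passes through some copy, with index $\kappa'=(\sigma',i',j')$. Its first arc is then among those added for some $(o',\kappa')$, and its last among those added for some $(o'',\kappa')$. Comparing the names of the terminals and using (\ref{eq:induced}) gives $\sigma'=\sigma$ and $o'=o''=o$. The name of the source also gives $i'=i$, or $\theta_m(\kappa')=\theta_m(\kappa)$ if it is from row 4. The name of the sink gives $j'=j$, or $\theta_m(\kappa')=\theta_m(\kappa)$ if it is from row 4. At most one of them is from row 4, so $\kappa'=\kappa$.

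(b) The interior of the path lies in a single cell. That cell has the same color as the given one and shares a terminal of rows 1--6 with it. Since the coloring is proper, the two cells coincide.
\end{proof}

\subsection{What Every Replacement Contains}

Each $(o,\kappa)$ has the six gates of Table \ref{tab:gates}. In each row the sources reach the listed vertex, and that vertex reaches the sinks. For every gate but the third, Lemma \ref{lem:local} shows directly that all paths contain the listed vertex.

For the third gate, Lemma \ref{lem:local} says that a path enters $D_\kappa$ at $o^-$ or at $u^-$ for a predecessor $u$. It leaves at $o^-$, at $o^+$, or at $\pi^+$ for a line $\pi$ through $o$. If it enters at $u^-$ then $o$ is a hub, and the path contains $o^-$ by (B1) or (B3).

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|l|l|c|c|c|}
\hline
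 & \textbf{Sources} & \textbf{Sinks} & \textbf{Vertex} & \textbf{Shared} & \textbf{No path}\\
\hline
1 & all with an arc to $L^-$ & $\bar y,\bar z$ & $L^-$ & & \\
2 & $s,t$ & $\bar z,\bar c$ & $L^+$ & $s,\bar z$ & $t$ to $\bar y$\\
3 & $s,a,d_1,\dots,d_r$ & $\bar c,\bar s,\bar a$ & $o^-$ & $s,\bar c$ & $d_1$ to $\bar z$\\
4 & $s,c$ & $\bar s,\bar d_1,\dots,\bar d_r$ & $o^+$ & $s,\bar s$ & $c$ to $\bar c$\\
5 & $c,z$ & $\bar s,\bar t$ & $R^-$ & $c,\bar s$ & $z$ to $\bar d_1$\\
6 & $z,y$ & all with an arc from $R^+$ & $R^+$ & $z,\bar s$ & $y$ to $\bar t$\\
\hline
\end{tabular}
\caption{The gates of $(o,\kappa)$. For a line, omit $a$ and $\bar a$ from gate 3. The last two columns compare each gate with the one before it.}\label{tab:gates}
\end{table}

\begin{theorem}\label{thm:forcing} \textbf{Forcing Theorem}
Let $H$ weakly mimic $N$, and let $h_1(o,\kappa),\dots,h_6(o,\kappa)$ be posts in $H$ of the gates of $(o,\kappa)$. Then for all objects $o$, hubs $u,v$ and indices $\kappa,\kappa'$:
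\begin{enumerate}[(F1)]
\item $h_1(o,\kappa)\re h_2(o,\kappa)\re\cdots\re h_6(o,\kappa)$.
\item If $h_1(u,\kappa)\re h_6(v,\kappa')$ then $u^-\re v^+$ in $D$.
\item If $h_3(u,\kappa)\re h_3(v,\kappa')$ then $\kappa=\kappa'$.
\item If $u$ is a predecessor of $v$ then $h_3(u,\kappa)\re h_3(v,\kappa)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Throughout we use the fact that a source reaches a sink in $H$ iff it does so in $N$.

(F1) Apply Observation \ref{obs:order} with the last two columns of Table \ref{tab:gates}. The missing paths in rows 2 and 6 follow from Lemma \ref{lem:local}(b). The one in row 4 follows from Lemma \ref{lem:local}(a), since $D$ is acyclic. For rows 3 and 5, note that $d_1$ reaches no left cell and $z$ reaches no copy of $D$.

(F2) The source $p$ of $(u,\kappa)$ reaches the sink $\bar p$ of $(v,\kappa')$. In $N$, a path between them enters a copy of $D$ at $u^-$ and leaves it at $v^+$.

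(F3) By (F1), for each $m$ the source $d_m$ of $(u,\kappa)$ reaches the sink $\bar d_m$ of $(v,\kappa')$. In $N$, a path between them passes through a single copy $D_{\kappa''}$, so $\theta_m(\kappa)=\theta_m(\kappa'')=\theta_m(\kappa')$. As this holds for all $m$, we have $\kappa=\kappa'$.

(F4) Fix $\kappa$ and drop it from the notation. Fix a line $\pi$. We show by induction on $\tau=1,\dots,\ell$ that
\[
h_3(\pi_{\tau-1})\re h_3(\pi_\tau)\re h_4(\pi).
\]
Put $u=\pi_{\tau-1}$ and $v=\pi_\tau$. We know that $h_3(u)\re h_4(\pi)$, by (F1) if $\tau=1$ and by induction otherwise. The source $a$ of $v$ belongs to gate 1 of $u$, and the sink $\bar a$ of $v$ belongs to gate 6 of $\pi$. So by (F1) there is a walk
\[
a\ \re\ h_3(u)\ \re\ h_4(\pi)\ \re\ \bar a
\]
in $H$. It contains $h_3(v)$, because $a$ and $\bar a$ belong to gate 3 of $v$. It remains to rule out the first and last of its three parts.

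Suppose that $h_4(\pi)\re h_3(v)$. Then the source $c$ of $\pi$ reaches the sink $\bar c$ of $v$. But in $N$ this source has arcs only to ends of lines, and these reach no hub, by (B2).

Suppose that $h_3(v)\re h_3(u)$. If $\tau>1$, then (F1) and (F2) give $v^-\re u^+$, contrary to (B1). If $\tau=1$, then the source $d_1$ of $v$ reaches the sink $\bar c$ of $\pi$. But in $N$ this source has arcs only to hubs, and this sink has arcs only from starts of lines. This again contradicts (B2).

So $h_3(v)$ lies on the middle part of the walk, which completes the induction.
\end{proof}

The point is (F4). Each copy has only $O(n)$ gates, yet about $n\ell/2$ connections are forced.

\section{A Superquadratic Number of Fragments}\label{sec:edges}

We need a small blueprint whose forced connections cannot share all of their arcs.

\begin{lemma}\label{lem:parabola}
For every $\ell\ge2$ there is an $\ell$-blueprint with $n=2\ell^{12}$ in which
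\begin{enumerate}[(a)]
\item each hub has $\ell$ distinct predecessors, and
\item two distinct hubs of one level reach at most one common hub of the next level.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma=\Z_{\ell^2}\times(\Z_{\ell^3})^3$. The hubs of level $\tau$ are the pairs $(\tau,g)$ with $g\in\Gamma$. For $\tau<\ell$ and each \emph{slope} $x\in\{0,\dots,\ell-1\}$, draw an arc
\[
(\tau,g)^+\ \longrightarrow\ \bigl(\tau+1,\ g+(x,\,x^2,\,\tau x,\,\tau x^2)\bigr)^- .
\]
There is one line $\pi$ for each hub of level 1 and each slope. It starts at that hub and uses that slope throughout. Add the arcs $\pi^-\pi_1^-$ and $\pi_\ell^+\pi^+$. Then $n=2\ell|\Gamma|=2\ell^{12}$, and (B1), (B2) and (a) are clear.

For (b), suppose that distinct hubs $u,u'$ reach one hub by slopes $x_1,x_2$ and also reach a hub by slopes $x_3,x_4$. Then $x_1\ne x_2$. The first two coordinates give $x_1-x_2=x_3-x_4$ and $x_1^2-x_2^2=x_3^2-x_4^2$, and the moduli are large enough for these to hold in $\Z$. Dividing gives $x_1+x_2=x_3+x_4$, so $x_1=x_3$ and the two hubs reached are equal.

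Property (B3) is immediate when $v$ has level 1. Otherwise let the predecessor $u$ have level $\tau$, let $x'$ be the slope from $u$ to $v$, and let $x$ be the slope of $\pi$. One path from $u$ to $\pi_\ell$ has slopes $x',x,\dots,x$. Let any other have slopes $x_\tau,\dots,x_{\ell-1}$.

Sums of slopes lie in $[0,\ell^2)$, and sums of their squares lie in $[0,\ell^3)$. So the two paths agree in both of these sums as integers. Hence
\[
\sum_{\rho=\tau}^{\ell-1}(x_\rho-x)^2=(x'-x)^2<\ell^2,
\qquad\text{and so}\qquad
0\le E:=\sum_{\rho=\tau}^{\ell-1}(\rho-\tau)(x_\rho-x)^2<\ell^3 .
\]
Now $E$ is a constant plus an integer combination of $\sum x_\rho$, $\sum x_\rho^2$, $\sum\rho x_\rho$ and $\sum\rho x_\rho^2$. It is therefore congruent modulo $\ell^3$ to its value on the first path, which is $0$. Thus $E=0$, so $x_\rho=x$ for all $\rho>\tau$. Comparing sums of slopes gives $x_\tau=x'$, and the path passes through $v$.
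\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:edges}]
We may assume that $\varepsilon<1/14$. Let $\ell$ be the largest odd integer not exceeding $k^{1/14-\varepsilon}$, and take the blueprint of Lemma \ref{lem:parabola}. Put $q=\ell^2$. Choose $r$, depending only on $\varepsilon$, with $q^{r-2}\ge k^2$, and put $K=\lfloor k/(C_0rq)\rfloor$.

Then $K=\Omega(k^{6/7+2\varepsilon})$ while $n^{1+\varepsilon}=O(k^{6/7})$, so Lemma \ref{lem:ams} applies for large $k$. By (\ref{eq:count}) the network $N$ has $\Omega(k^2/n)$ copies and at most $k$ terminals. Add isolated terminals to make the number exactly $k$.

Let $H$ weakly mimic $N$, and write $h$ for $h_3$. Consider the triples $(u,v,\kappa)$ in which the hub $u$ is a predecessor of the hub $v$. There are $n(\ell-1)/2$ of them for each copy, and so $\Omega(k^2\ell)$ in all. We assign a different arc of $H$ to each.

By (F4) there is a path from $h(u,\kappa)$ to $h(v,\kappa)$. Call one of its vertices \emph{mixed} if it is reached from $h(u',\kappa)$ for some hub $u'\ne u$ of the same level as $u$. The first vertex is not mixed, by (F1), (F2) and (B1). The last vertex is mixed, by (F4) applied to another predecessor of $v$. Assign to the triple an arc $\xi\eta$ of the path with $\xi$ not mixed and $\eta$ mixed.

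Suppose that $\xi\eta$ is assigned to both $(u_1,v_1,\kappa_1)$ and $(u_2,v_2,\kappa_2)$. Let $u_1'$ and $u_2'$ be hubs witnessing that $\eta$ is mixed for the two triples. By (F3) we have $\kappa_1=\kappa_2$, and we drop this index. Each of $h(u_1),h(u_1'),h(u_2),h(u_2')$ reaches both $h(v_1)$ and $h(v_2)$ through $\eta$. So by (F2), each of $u_1,u_1',u_2,u_2'$ reaches both $v_1$ and $v_2$ in $D$.

The distinct hubs $u_2,u_2'$ have the same level and both reach $v_1$. By (B1) their level is below that of $v_1$, and so at most that of $u_1$. By symmetry $u_1$ and $u_2$ have the same level. Since $h(u_2)\re\xi$ and $\xi$ is not mixed for the first triple, $u_1=u_2$. Finally $v_1=v_2$, by Lemma \ref{lem:parabola}(b) applied to $u_1$ and $u_1'$.

Hence $H$ has $\Omega(k^2\ell)=\Omega(k^{2+1/14-\varepsilon})$ arcs, which proves (c). Parts (a) and (b) follow for the gadget $G(N)$ by Lemma \ref{lem:convert}.
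\end{proof}

\section{Beyond the CMP: A Superquadratic Number of Vertices}\label{sec:vertices}

In a network, one gate forces one vertex. Reflectors allow one condition to force many. Suppose that a pair of sources $\{p,p'\}$ is infeasible, although $p$ and $p'$ reach the two ends of a reflector. Then the two paths must cross, and this is so for \emph{every} such reflector. We shall use this to make the connections forced by (F4) cross in pairs.

\subsection{Reflections in an Arbitrary Gadget}

A replacement need not have the form $G(N,\mathcal R)$, so we first find a substitute for reflectors. Let $G'$, $M$, $X$, $Y$ and $H=H(G')$ be as in Section \ref{sec:gates}.

\begin{lemma}\label{lem:reflect}
Let $\{y,y'\}$ be a feasible pair of sources in $G'$. There are paths $P$ and $P'$ in $H$, starting at $y$ and $y'$ respectively, with the following properties.
\begin{enumerate}[(a)]
\item Let $U$ be a path from a source $z$ to a sink $b$, and suppose that $y'$ does not reach $b$. If $\{y,y',z,b\}$ is infeasible then $U$ meets $P$. The same holds with $(y,P)$ and $(y',P')$ exchanged.
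\item Let $Q$ and $Q'$ be walks from sources $p$ and $p'$ to vertices of $P$ and $P'$ respectively. Suppose that $y'$ reaches no vertex of $Q$, and that $y$ reaches no vertex of $Q'$. If $\{p,p'\}$ is infeasible then $Q$ meets $Q'$.
\end{enumerate}
\end{lemma}

\begin{proof}
There is an $M$-augmenting path $W$ from $y$ to $y'$ with its interior in $I$. Number its vertices from $0$. Then $y'$ has odd position, and the edges of $M$ lead from odd to even positions. Put $Z=X\cup\{y,y'\}$.

Suppose that $\hat C\in X$ has odd position. Then $W$ continues to the base of $C$. It must leave $C$ by an edge outside $M$, and so it arrives at another vertex of $Z$ in odd position. Consequently, along $W$ the vertices of $Z$ in even position all precede those in odd position.

Symmetrically, each $\hat C\in X$ in even position is preceded by a stretch inside $C$, which is preceded by a vertex of $Z$. So the vertices of $Z$ in even position describe a path $P$ in $H$ starting at $y$. Those in odd position, read backwards, describe a path $P'$ starting at $y'$. The stretch of $W$ between the two groups avoids $Z$. It is therefore empty, or lies in $Y$, or lies in one component, which is then reached in $H$ by both $y$ and $y'$. We conclude:
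\begin{quote}
$(*)$ If $y'$ does not reach a component $C$, then $W$ meets $C$ only if $C$ is on $P$, and then only in the stretch immediately before $\hat C$. The symmetric statement holds for $y$ and $P'$.
\end{quote}
Note also that if $W$ contains $\hat C$ then it meets $C$.

For any vertex $w$ of a component $C$, comparing $M$ with a perfect matching of $C-w$ gives an even alternating path in $C$ from $w$ to the base. So a path in $H$ that starts at a source lifts to an $M$-alternating path in $G'$. The lift uses only that source, the components $C$ on the path, and their vertices $\hat C$.

(a) The source $y'$ reaches no vertex of $U$. If $U$ misses $P$, then by $(*)$ its lift is an augmenting path disjoint from $W$. Augmenting along both paths shows that $\{y,y',z,b\}$ is feasible.

(b) Suppose that $Q$ and $Q'$ are disjoint. Shorten them to paths that meet $P$ and $P'$, respectively, only in their last vertices $C$ and $C'$. Follow the lift of $Q$ to $\hat C$, then $W$ to $\hat C'$, and then the lift of $Q'$ backwards. By $(*)$ no vertex is repeated. This is an augmenting path from $p$ to $p'$, so $\{p,p'\}$ is feasible.
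\end{proof}

\subsection{A Blueprint of Large Girth}

Start with the digraph whose vertices are \emph{hubs} $(\tau,\delta)$, for $\tau\in[\ell]$ and $\delta\in\{0,1\}$, and \emph{junctions} $\langle\tau,x\rangle$, for $\tau\in[\ell-1]$ and $x\in[\ell]$. The junction $\langle\tau,x\rangle$ has arcs from both hubs of level $\tau$ and to both hubs of level $\tau+1$. Call $\delta$ the \textbf{side} of a hub.

Let $J$ be a cover of this digraph that has $\ell^{O(\ell)}$ vertices and no undirected cycle of length at most $8\ell$. Appendix \ref{app:girth} constructs one. Its vertices inherit their types, levels and sides. Each junction of $J$ has two \textbf{inputs} $u,u'$ and two \textbf{outputs} $v,v'$, which we always list with side 0 first.

\begin{observ}\label{obs:girth}
Let $w$ be a junction of $J$ with inputs $u,u'$.
\begin{enumerate}[(a)]
\item If $u$ and $u'$ both reach a hub, then so does $w$.
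\item The set $\{u,u'\}$ is not linked to the outputs $\{v,v'\}$ of any junction $w^*$.
\end{enumerate}
\end{observ}
\noindent\textbf{Reason:} Directed paths have fewer than $2\ell$ arcs, so two of them and four further arcs form an undirected forest. In (a) the two paths connect $u$ to $u'$, so their union contains the path $uwu'$. In (b) the two paths, together with the arcs $w^*v$ and $w^*v'$, connect $u$ to $u'$. Their union therefore contains the arcs $uw$ and $u'w$. These arcs enter a junction, so they lie on the two paths, which then share $w$.

\medskip

We turn $J$ into a blueprint. For each side $\delta$ and each $x\in[\ell]$ take as lines all lifts of the path
\[
(1,\delta),\ \langle1,x\rangle,\ (2,\delta),\ \langle2,x\rangle,\ \dots,\ (\ell,\delta).
\]
Split each hub $v$ into an arc $v^-v^+$, and add the arcs $\pi^-\pi_1^-$ and $\pi_\ell^+\pi^+$ for each line $\pi$. Properties (B1) and (B2) are clear. Property (B3) holds because $J$ has at most one directed path between any two vertices.

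There are $n=\ell^{O(\ell)}$ objects and $n(\ell-1)/4$ junctions. At each junction, $u$ is a predecessor of $v$ and $u'$ is a predecessor of $v'$.

\subsection{Proof of the Vertex Lower Bound}

Take $\ell=\Theta(\log k/\log\log k)$, with a constant small enough that $n\le k^{1/5}$. Let $q$ be the largest odd integer not exceeding $\sqrt k$, and put $r=7$ and $K=\lfloor k/(C_0rq)\rfloor$. For large $k$ we have $K\ge n^2$. So by (\ref{eq:count}) we obtain a network $N$ with $\Omega(k^2/n)$ copies and, after padding, $k$ terminals.

For each $\sigma$, each $j$, and each junction with outputs $v,v'$, put the reflector
\[
\{R^+(\sigma,v,j),\ R^+(\sigma,v',j)\}
\]
into $\mathcal R$, and call the two cells \emph{partners}. A cell has at most $\ell$ partners. Our gadget is $G=G(N,\mathcal R)$.

We choose the proper coloring with some care. Use disjoint palettes for the cells of lines, of side-0 hubs and of side-1 hubs.
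\begin{itemize}
\item Color the right cells of side 0 greedily, also giving different colors to cells with a common partner. Then split the color classes into classes of size at most $K$. There are at most $K^2q$ right cells, so this adds at most $Kq$ colors.
\item Color the right cells of side 1 greedily, also giving different colors to two cells whenever they have partners of the same color. This adds at most $K\ell^2$ conflicts for each cell.
\end{itemize}
We have used $O(Kq)$ colors. Moreover \emph{the two colors of a reflector determine it}: the second rule determines its cell of side 1, and the first rule then determines its cell of side 0.

\begin{proof}[Proof of Theorem \ref{thm:vertices}]
Let $G'$ weakly mimic $G$, and let $H=H(G')$. By Lemma \ref{lem:convert} the Forcing Theorem applies to $H$.

Fix an index $\kappa=(\sigma,i,j)$, which we suppress, and a junction $w$ with inputs $u,u'$ and outputs $v,v'$. We claim that some vertex $\zeta$ of $H$ satisfies
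\begin{equation}\label{eq:cross}
h_3(u)\re\zeta\re h_3(v)\qquad\text{and}\qquad h_3(u')\re\zeta\re h_3(v').
\end{equation}
Let $p$ and $\bar y$ be the terminals of $u$ with those names, and let $y,z,\bar t,\bar p$ be those of $v$. Primes denote the corresponding terminals of $u'$ and $v'$. We record four facts about $N$ and $G$. Each also holds with the two sides exchanged.
\begin{enumerate}[(1)]
\item \emph{Neither $y'$ nor $z'$ reaches $\bar p$, and $p'$ does not reach $\bar y$.} This is because the palettes are disjoint.
\item \emph{$\{y,y'\}$ is feasible.} These sources have arcs to the two ends of a reflector.
\item \emph{$\{y,y',z,\bar p\}$ is infeasible.} Otherwise $\{y,y',z\}$ is linked to $\bar p$ and the ends of some reflector, by Observation \ref{obs:split}. By (1) the path to $\bar p$ starts at $y$ or $z$, and by Lemma \ref{lem:local}(b) it uses $R^+(\sigma,v,j)$. The reflector has the colors of $y$ and $y'$, so it also contains $R^+(\sigma,v,j)$. The paths are therefore not disjoint.
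\item \emph{$\{p,p'\}$ is infeasible.} Paths from $p$ and $p'$ to a reflector with indices $\sigma',j'$ both pass through $D_{(\sigma',i,j')}$. They meet there, by Observation \ref{obs:girth}(b).
\end{enumerate}
Each fact involves at most four terminals at a time, so all of them carry over to $H$ and $G'$.

By (2), Lemma \ref{lem:reflect} gives paths $P$ and $P'$. Take a path $U$ inside a walk $z\re h_5(v)\re\bar p$. By (1), (3) and Lemma \ref{lem:reflect}(a), it meets $P$ in a vertex $C$. We cannot have $C\re h_5(v)$, since then $y\re C\re h_5(v)\re\bar t$, contrary to Table \ref{tab:gates}. Hence $h_5(v)\re C\re\bar p$. Using (F1) and (F4) we get a walk
\[
Q:\quad p\ \re\ h_1(u)\ \re\ h_3(u)\ \re\ h_3(v)\ \re\ h_5(v)\ \re\ C .
\]
All its vertices reach $\bar p$, so by (1) none of them is reached by $y'$. Define $Q'$ in the same way on the other side. By (4) and Lemma \ref{lem:reflect}(b), the two walks share a vertex $\zeta$.

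We now locate $\zeta$ among the five parts of each walk. If it were on the first part of $Q$, then $p'\re\zeta\re h_1(u)\re\bar y$. If it were on the fifth, then $z\re h_5(v)\re\zeta\re\bar p'$. Both contradict (1). The same argument applies to $Q'$, and therefore
\[
h_1(u')\re\zeta\re h_5(v').
\]
If $\zeta$ were on the second part of $Q$, then $h_1(u')\re h_3(u)$. If it were on the fourth, then $h_3(v)\re h_5(v')$. In either case (F1) and (F2) would make one hub reach another of the same level, contrary to (B1). So $\zeta$ is on the third part of $Q$, and by symmetry on the third part of $Q'$. This proves (\ref{eq:cross}).

Finally, suppose that one vertex $\zeta$ serves both $(w_1,\kappa_1)$ and $(w_2,\kappa_2)$, where the level of $w_2$ is at most that of $w_1$. By (F3) we have $\kappa_1=\kappa_2$. By (F2), both inputs of $w_1$ reach both outputs of $w_2$. By Observation \ref{obs:girth}(a), so does $w_1$. Comparing levels, the outputs of $w_2$ are the outputs of $w_1$. As $J$ has no 4-cycle, $w_1=w_2$.

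Thus $H$, and with it $G'$, has at least $\Omega(k^2/n)\cdot n(\ell-1)/4=\Omega(k^2\log k/\log\log k)$ vertices.
\end{proof}

\section{Suggested Further Problems}

\begin{enumerate}[1.]
\item What is the right exponent for the number of fragments? We see no reason to think that $2+1/14$ is tight. Blueprints as in Lemma \ref{lem:parabola} with $n=O(\ell^{\,b})$ would give the exponent $2+1/(b+2)-\varepsilon$ by the same proof.
\item Do general matching gadgets need $k^{2+\delta}$ vertices for some $\delta>0$? Our girth condition makes the blueprint exponentially large in $\ell$, which limits the gain in Theorem \ref{thm:vertices}.
\item Is there a superquadratic bound for the edges of vertex cut sparsifiers of \emph{undirected} graphs? Observation \ref{obs:order} depends on one-way reachability.
\item How much smaller can the replacement of a marriage gadget be if it may use the fractional tradeoffs of \cite{Len}? Our bounds do not apply to such replacements.
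\end{enumerate}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:ams}}\label{app:ams}

The argument is that of Alon, Moitra and Sudakov \cite{AMS}. Fix an integer $m>3$ with $(m/3)^{1+\varepsilon}>m$. Let $d$ be the largest integer with $K_0:=m^d\le K$, and regard $[m]^d$ as a subset of $[K]$. Since $K_0>n^{1+\varepsilon}/m$, for large $n$ we have $(m/3)^d\ge4n$.

For independent uniform $\alpha,\beta\in[m]^d$, the quantity $\|\alpha-\beta\|^2$ has some mean $\nu$ and has variance at most $dm^4$. Put $\Delta=2m^2\sqrt d$. Call $(\alpha,\beta)$ \emph{typical} if $\|\alpha-\beta\|^2$ is within $\Delta$ of $\nu$. By Chebyshev's inequality at least $3K_0^2/4$ pairs are typical.

At most $(2d+1)^{2\Delta}=2^{o(d)}$ lattice points lie within squared distance $2\Delta$ of a given one. So $[m]^d$ can be colored with $2^{o(d)}$ colors in such a way that distinct points of one color have squared distance more than $2\Delta$. Group the typical pairs by the sum $\alpha+\beta$ and the color of $\alpha$. For large $d$ there are at most $(2m)^d2^{o(d)}\le3^dK_0$ groups.

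Let $(\alpha,\beta)$ and $(\alpha',\beta')$ be distinct pairs in one group. Then $\alpha\ne\alpha'$, and the parallelogram law gives
\[
\|\alpha-\beta'\|^2=\tfrac12\bigl(\|\alpha-\beta\|^2+\|\alpha'-\beta'\|^2\bigr)-\|\alpha-\alpha'\|^2<\nu-\Delta .
\]
So $(\alpha,\beta')$ is not typical.

Cut each group into batches of exactly $n$ pairs. This discards at most $n3^dK_0\le K_0^2/4$ pairs, and leaves $\mu\ge K^2/(2m^2n)$ batches. Index the pairs of batch $\sigma$ by $O$, as $(\alpha(\sigma,o),\beta(\sigma,o))$. Under the hypothesis of (\ref{eq:induced}) the pair $(\alpha(\sigma',o'),\beta(\sigma',o''))$ is typical, so $o'=o''$. Since the batches are disjoint, $(\sigma',o')=(\sigma,o)$. \qed

\subsection{Construction of the Cover $J$}\label{app:girth}

We follow Margulis \cite{Mar}. The matrices
\[
A=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad B=\begin{pmatrix}1&0\\2&1\end{pmatrix}
\]
freely generate a free group. Hence so do the conjugates $g_e=A^eBA^{-e}$ for $e=1,\dots,4\ell(\ell-1)$. These matrices and their inverses have entries of size $\ell^{O(1)}$. A nonempty reduced word of length at most $8\ell$ in them is therefore a non-identity matrix with entries of size $\ell^{O(\ell)}$. Choose a modulus $b=\ell^{O(\ell)}$ so large that no such word is the identity modulo $b$, and let $\Gamma=SL_2(\Z_b)$.

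Number the arcs of the base digraph $1,\dots,4\ell(\ell-1)$. The vertices of $J$ are the pairs $(w,g)$ with $w$ a base vertex and $g\in\Gamma$. If arc number $e$ goes from $w$ to $w'$, draw an arc from $(w,g)$ to $(w',gg_e)$ for every $g$.

An undirected cycle in $J$ projects to a closed walk without backtracking. That walk spells a nonempty reduced word of the same length that is the identity in $\Gamma$. So the cycle has length more than $8\ell$. Finally, $J$ has at most $O(\ell^2)\,b^4=\ell^{O(\ell)}$ vertices. \qed

\end{document}
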